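# A short analysis of the decomposition-based warm start for stochastic programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Colombo and Grothey start an interior point method from the first-stage solution on a reduced scenario tree, completed by solving one recourse problem per scenario. We give a short, self-contained proof that this warm start succeeds when the reduced tree is close enough to the complete one in Wasserstein distance and the subproblems are centred accurately enough. Like them, we treat two-stage linear problems with random right-hand side, uniformly well-posed recourse, bounded first-stage centres and probabilities bounded below.

For the original algorithm, with the reduced scenarios chosen among the original ones, our threshold on the distance involves the minimal separation of the scenarios. An example shows that the separation cannot be omitted, so the explicit threshold printed in their technical report is incorrect. When the barrier terms are weighted by the scenario probabilities, the same proof gives a threshold free of the separation.

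## 1 Introduction

The deterministic equivalent of a stochastic program is large, and it is natural to look for a starting point by first solving a problem with fewer scenarios. Colombo, Gondzio and Grothey [1] developed this idea for interior point methods. Colombo and Grothey [2] refined it by keeping only the first-stage part of the reduced solution and recomputing the recourse in every scenario. Their main result says that one weighted least squares step, in the sense of Yıldırım and Wright [8], then reaches a prescribed neighbourhood of the central path, provided the two trees are close. It is stated for exact centres with an explicit threshold [2, Theorem 4], and for approximate centres in qualitative form [2, Theorem 7].

The proof in [2], the only one we know, compares the warm-start point with the unknown centre of the complete problem. It uses three implicit differentiations, Dikin's bound on weighted projections, a stability estimate for minimisers, and a perturbation theorem from [8].

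In this paper we avoid that comparison. The reduced solution and the scenario subproblems share the same first-stage vector. The only infeasibility of the warm-start point is therefore a difference between two averages of recourse multipliers, computed *at the same first-stage vector*. We pair the scenarios by a transport plan and compare each pair by an elementary inequality. This handles exact and approximate centres together, and bounds the infeasibility linearly in the Wasserstein distance, where [2] has a square root.

One correction is unavoidable: Theorem 4 of [2] is false as printed (Section 5), because merging scenarios also removes barrier terms. Under the standing assumptions of [2], recalled in Section 4, we prove the following.

- For the unchanged algorithm and distinct scenarios, we prove Theorem 7 of [2] with explicit constants. Its exact case is Theorem 4 with a corrected threshold, which depends on the separation of the scenarios.
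- With probability-weighted barriers, both results hold with no separation assumption. If the complete tree is equiprobable, this changes only the reduced problem. Otherwise the conclusion refers to the weighted central path.

Our numbering and corrections refer to the April 2010 report. We have not seen the text of its journal version.

Several ingredients are borrowed. Barrier decomposition was analysed by Zhao [9], and the probability-weighted barrier by Mehrotra and Özevin [4]. Rescaling multipliers by probabilities occurs in [1], and transport plans are standard in scenario reduction [3]. Lemma 1 quantifies the familiar monotonicity argument for uniqueness of central points (see [7] for background). Lemma 2 is essentially a bound of Nunez and Freund [5, Theorem 3.1], which we reprove by rank-one perturbations in the manner of Renegar [6]. The last step of our proof follows the idea of [8].

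Sections 2 and 3 fix the notation and describe the algorithm. Section 4 contains the proof, Section 5 the counterexample, and Section 6 our conclusions.

## 2 Stochastic programs and interior point methods

Norms are Euclidean or spectral unless marked otherwise, and $e$ is the vector of ones. Products $y\circ z$ and quotients $y/z$ of vectors are componentwise.

A tree $\mathcal T=\{(\pi_i,\xi_i)\}_{i=1}^N$ of scenarios $\xi_i$ with probabilities $\pi_i$ defines the problem

$$
\min\ c^\top x+\sum_i\pi_iq^\top y_i\quad\text{s.t.}\quad W_0x=h_0,\quad Tx+Wy_i=h(\xi_i),\quad x,y_i\ge0, \tag{$P(\mathcal T)$}
$$

where $y_i\in\mathbb R^n$. Its dual constraints are

$$
W_0^\top\lambda_0+T^\top\sum_i\lambda_i+s=c,\qquad W^\top\lambda_i+z_i=\pi_iq,\qquad s,z_i\ge0. \tag{1}
$$

The Wasserstein distance to a reduced tree $\mathcal T^R=\{(\pi_j^R,\xi_j^R)\}_j$ is

$$
W_1=\min_{\eta\ge0}\Big\{\sum_{i,j}\eta_{ij}\|\xi_i-\xi_j^R\|:\ \sum_j\eta_{ij}=\pi_i,\ \sum_i\eta_{ij}=\pi_j^R\Big\}.
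$$

### 2.1 Interior point methods

An instance $d=(A,b,f)$ stands for the linear program $\min\{f^\top y:Ay=b,\ y\ge0\}$, with dual constraints $A^\top\lambda+z=f$, $z\ge0$. Put $\|d\|=\max\{\|A\|,\|b\|,\|f\|\}$. Let $\rho(d)$ be the distance from $d$ to the instances that are primal or dual infeasible, and let $C(d)=\|d\|/\rho(d)$. The zero instance is a limit of infeasible ones, so $C(d)\ge1$.

Given barrier weights $\omega>0$, write $v=(y\circ z)/\omega$ and let $\bar v$ be the mean of the entries of $v$. A strictly feasible point $(y,\lambda,z)$ is *$\tau$-central* if $\|v-e\|\le\tau$. The $0$-central point is the *exact centre*. A strictly feasible point belongs to $\mathcal N_2(\theta)$ if

$$
\|v-\bar ve\|\le\theta\bar v .
$$

For $\omega=\mu e$ this is the usual neighbourhood of the central path, and a point of $\mathcal N_2(\tau)$ with average complementarity $\mu$ is $\tau$-central.

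The *weighted least squares (WLS) step* [8] from a point with $y,z>0$ consists of two corrections:

- $\Delta y$ minimises $\|\Delta y/y\|$ subject to $A(y+\Delta y)=b$;
- $(\Delta\lambda,\Delta z)$ minimises $\|\Delta z/z\|$ subject to $A^\top(\lambda+\Delta\lambda)+z+\Delta z=f$.

## 3 The decomposition scheme

Fix $\mu>0$. We give barrier weight $\mu$ to the first-stage variables, weight $\mu_i$ to the variables of scenario $i$ in $\mathcal T$, and weight $\mu_j^R$ to those of scenario $j$ in $\mathcal T^R$. We consider two settings.

**(U) Uniform weights.** Here $\mu_i=\mu_j^R=\mu$, and the scenarios of $\mathcal T^R$ are a subset of those of $\mathcal T$, with new probabilities. This is the algorithm of [2]. We assume that $\|\xi_i-\xi_k\|\ge\delta>0$ for $i\ne k$.

**(P) Proportional weights.** Here $\mu_i=N\mu\pi_i$ and $\mu_j^R=N\mu\pi_j^R$, and the scenarios of both trees are arbitrary. If all $\pi_i=1/N$, then $\mu_i=\mu$, so the complete problem keeps its usual central path.

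**Algorithm 1** (decomposition-based warm start, with tolerance $\tau\ge0$)

1. Find a $\tau$-central point of $P(\mathcal T^R)$. Denote its first-stage part by $(x,\lambda_0,s)$ and its scenario parts by $(y_j^R,\lambda_j^R,z_j^R)$.
2. For each $i$, find a $\tau$-central point $(y_i,\lambda_i,z_i)$ of the instance $(W,\,h(\xi_i)-Tx,\,\pi_iq)$, with weights $\mu_ie$.
3. Concatenate $(x,\lambda_0,s)$ and the points $(y_i,\lambda_i,z_i)$, and take the WLS step in $P(\mathcal T)$.

The warm start is *successful* if the result lies in the neighbourhood $\mathcal N_2(\theta)$ of $P(\mathcal T)$.

## 4 Theoretical analysis

We work under the standing assumptions of [2, Section 4].

- **(A1)** $\|h(\xi)-h(\xi')\|\le H\|\xi-\xi'\|$ for all scenarios $\xi,\xi'$.
- **(A2)** All probabilities in both trees are at least $\bar\pi>0$.
- **(A3)** The exact centre of $P(\mathcal T^R)$ has first-stage vector $x^*$ with $\|x^*\|_\infty\le\bar B$.
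- **(A4)** For every scenario $\xi$ of either tree and every $0\le x\le2\bar Be$, the instance $d=(W,h(\xi)-Tx,q)$ has $\rho(d)>0$, $\|d\|\le\bar d$ and $C(d)\le\bar C$.

By (A4), $W$ has full row rank, since otherwise an arbitrarily small change of the right-hand side would destroy feasibility. Hence $\sigma=\min_{\|\lambda\|=1}\|W^\top\lambda\|$ is positive. We define

$$
(\nu,L)=\begin{cases}(\mu/\bar\pi,\ 3\bar d/\delta)&\text{in setting (U)},\\ (N\mu,\ H/N)&\text{in setting (P)},\end{cases}
\qquad
\kappa=\frac{2\bar C(\bar C\bar d+2n\nu)}{\sigma}.
$$

In both settings, all the ratios $\mu_i/\pi_i$ and $\mu_j^R/\pi_j^R$ are at most $\nu$.

### 4.1 Two elementary estimates

The first lemma compares two points through their complementarity products.

**Lemma 1.** *Let $y,z,y',z'$ be positive vectors with $y\circ z\ge\gamma e$ and $y'\circ z'\ge\gamma e$. Put $u_k=|z_k-z_k'|/\max\{z_k,z_k'\}$. Then*

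$$
\gamma\|u\|^2\le\|y\circ z-y'\circ z'\|\,\|u\|-(y-y')^\top(z-z').
$$

*Proof.* If $z_k\ge z_k'$, then

$$
(y_kz_k-y_k'z_k')\,u_k=(y_k-y_k')(z_k-z_k')+y_k'z_k\,u_k^2,
$$

and $y_k'z_k\ge\gamma$. Thus

$$
\gamma u_k^2\le|y_kz_k-y_k'z_k'|\,u_k-(y_k-y_k')(z_k-z_k').
$$

This inequality is symmetric in the two points, so it holds for every $k$. Sum over $k$ and apply the Cauchy–Schwarz inequality. □

The second lemma turns (A4) into a bound on the dual slacks.

**Lemma 2.** *Let $d=(A,b,f)$ have $\rho=\rho(d)>0$, and write $C=C(d)$. Every feasible point $(y,\lambda,z)$ with gap $g=y^\top z$ satisfies*

$$
\|y\|,\ \|\lambda\|\le(C\|d\|+g)/\rho,\qquad \|z\|\le2C(C\|d\|+g).
$$

*Proof.* We first show that

$$
\rho\|\lambda\|\le\max\{\|f\|,-b^\top\lambda\},\qquad \rho\|y\|\le\max\{\|b\|,f^\top y\}. \tag{2}
$$

Let $\lambda\neq0$ and let $t$ exceed the first maximum. Put $A'=A-\lambda f^\top/\|\lambda\|^2$ and $b'=b+t\lambda/\|\lambda\|^2$. Then $A'^\top\lambda=-z\le0$ and $b'^\top\lambda>0$, so $(A',b',f)$ is primal infeasible. Hence $\rho\le t/\|\lambda\|$.

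Likewise, let $y\neq0$ and let $t$ exceed the second maximum. Put $A'=A-by^\top/\|y\|^2$ and $f'=f-ty/\|y\|^2$. Then $A'y=0$ and $f'^\top y<0$, so $(A',b,f')$ is dual infeasible. Hence $\rho\le t/\|y\|$, and (2) follows.

If $f^\top y<0$, then (2) gives $\|y\|\le C$. So in every case $f^\top y\ge-C\|d\|$, and in the same way $b^\top\lambda\le C\|d\|$. Since $g=f^\top y-b^\top\lambda$, both maxima in (2) are at most $C\|d\|+g$. Finally, $\|z\|\le\|d\|(1+\|\lambda\|)\le 2C(C\|d\|+g)$. □

### 4.2 Results for exact and approximate subproblem solutions

**Theorem 3.** *Assume (A1)–(A4) and either setting (U) or setting (P). Let $0<\theta<1$ and $0\le\tau\le\bar\pi/3$. If*

$$
\tau\sqrt{N+1}+\frac{6\bar B\|T\|\kappa}{\mu}\Big(\frac{\kappa L}{\mu}\,W_1+2\tau\Big)\le\frac\theta2, \tag{3}
$$

*then the warm start of Algorithm 1 is successful. In particular, it is successful whenever $W_1$ and $\tau$ are small enough. For exact centres ($\tau=0$) it suffices that*

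$$
12\,\bar B\,\|T\|\,\kappa^2L\,W_1\le\theta\mu^2 .
$$

*Proof.* **Step 1: the first-stage vector.** Apply Lemma 1 to the computed point and the exact centre of $P(\mathcal T^R)$, with the primal variables in the role of $z$. Both points are feasible for the same linear program, so the inner product in the lemma vanishes. The barrier weights differ by a factor of at most $1/\bar\pi$. Hence $\|u\|\le\tau/((1-\tau)\bar\pi)\le1/2$, which gives $\|x\|_\infty\le2\bar B$.

**Step 2: comparing two scenarios.** Rescale scenario $i$ by setting

$$
\hat y_i=\frac{\pi_i}{\mu_i}y_i,\qquad \hat\lambda_i=\frac{\lambda_i}{\pi_i},\qquad \hat z_i=\frac{z_i}{\pi_i},\qquad \beta_i=\frac{\pi_i}{\mu_i}\big(h(\xi_i)-Tx\big).
$$

Then

$$
W\hat y_i=\beta_i,\qquad W^\top\hat\lambda_i+\hat z_i=q,\qquad \|\hat y_i\circ\hat z_i-e\|\le\tau .
$$

The point $(y_i,\hat\lambda_i,\hat z_i)$ is feasible for the instance in (A4), with gap at most $2n\nu$. Lemma 2 therefore gives $\|\hat z_i\|\le\sigma\kappa$. Rescale the scenario parts of the reduced solution in the same way. They satisfy the same relations, with the same $x$.

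Fix $i$ and $j$. Let $\Delta$ denote the difference between scenario $i$ and reduced scenario $j$, and form $u$ from $\hat z_i$ and $\hat z_j^R$ as in Lemma 1. Since $\Delta\hat z=-W^\top\Delta\hat\lambda$, we have

$$
\|\Delta\hat\lambda\|\le\|\Delta\hat z\|/\sigma\le\kappa\|u\|,\qquad -\Delta\hat y^\top\Delta\hat z=\Delta\beta^\top\Delta\hat\lambda\le\kappa\|\Delta\beta\|\,\|u\|.
$$

Lemma 1 with $\gamma=1-\tau$ now gives $(1-\tau)\|u\|\le\kappa\|\Delta\beta\|+2\tau$. Thus

$$
\|\hat\lambda_i-\hat\lambda_j^R\|\le\frac{\kappa}{1-\tau}\big(\kappa\|\beta_i-\beta_j^R\|+2\tau\big). \tag{4}
$$

**Step 3: the residual.** The concatenated point satisfies every constraint of $P(\mathcal T)$ and its dual, except the first equation of (1). Subtract the corresponding equation of the reduced problem. If $\eta$ is an optimal plan for $W_1$, the residual becomes

$$
r=T^\top\Big(\sum_j\lambda_j^R-\sum_i\lambda_i\Big)=T^\top\sum_{i,j}\eta_{ij}\big(\hat\lambda_j^R-\hat\lambda_i\big). \tag{5}
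$$

We claim that $\sum_{i,j}\eta_{ij}\|\beta_i-\beta_j^R\|\le LW_1/\mu$.

In setting (P), $\beta_i-\beta_j^R=(h(\xi_i)-h(\xi_j^R))/(N\mu)$, so the claim follows from (A1).

In setting (U), label each reduced scenario by its index in $\mathcal T$. The mass moved by the plan is $m=\sum_{i\ne j}\eta_{ij}\le W_1/\delta$. For $i\ne j$ we have $\|\beta_i-\beta_j^R\|\le2\bar d/\mu$. Both $\pi_j-\eta_{jj}$ and $\pi_j^R-\eta_{jj}$ lie in $[0,m]$, so $\|\beta_j-\beta_j^R\|\le m\bar d/\mu$. The sum is therefore at most $3m\bar d/\mu$, as claimed.

Combining the claim with (4) and (5) gives

$$
\|r\|\le\frac{\|T\|\kappa}{1-\tau}\Big(\frac{\kappa L}{\mu}W_1+2\tau\Big). \tag{6}
$$

**Step 4: the WLS step.** The concatenated point is primal feasible, so its primal correction is zero. Adding $r$ to $s$ is one way of satisfying the dual equations. By minimality, the vector $p$ of relative changes of the dual slacks in the WLS step satisfies

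$$
\|p\|\le\|r/s\|\le\frac{\|x\|_\infty\|r\|}{(1-\tau)\mu}.
$$

Before the step, the vector $v$ of normalised products consists of $N+1$ blocks, each within $\tau$ of $e$. After the step it is $v^+=v+v\circ p$, so

$$
\|v^+-e\|\le\tau\sqrt{N+1}+\frac{1+\tau}{1-\tau}\cdot\frac{\|x\|_\infty\|r\|}{\mu}. \tag{7}
$$

Since $(1+\tau)/(1-\tau)^2\le3$, Step 1 together with (6) and (3) gives $\|v^+-e\|\le\theta/2$. Hence $v^+>e/2$, and the new slacks are positive. The mean $\bar v^+$ minimises $\|v^+-te\|$ over $t$, so

$$
\|v^+-\bar v^+e\|\le\theta/2\le\theta\bar v^+ .
$$

The new point lies in $\mathcal N_2(\theta)$. □

In setting (U), the theorem contains [2, Theorem 7], and its case $\tau=0$ corrects [2, Theorem 4]. The guarantee in this setting is restrictive, since deleting any scenario makes $W_1\ge\bar\pi\delta$. Setting (P) involves no separation, and is the one suited to merging nearby scenarios.

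### 4.3 Comparison with the original constants

This subsection is not needed for Theorem 3. It shows that in setting (P) the quantitative condition derived in [2] is also recovered. We read all operator norms as spectral. Let $\chi$ be Dikin's constant of $W$, of which we use only that $\chi\ge\|W^\top(WW^\top)^{-1}\|=1/\sigma$. The proofs in [2] produce the constants

$$
C_\lambda=\frac{4\chi^2\|T\|\bar C^2(\bar C\bar d+n\mu)^2}{\mu},\qquad L_Q=3\bar C\Big(\bar C\bar d+\frac{n\mu}{\bar\pi}\Big)\chi H,
$$

$$
C_2=\Big(\|T\|NC_\lambda+\frac{\bar B^2}{\mu}\Big)\frac{2\bar B\sqrt{L_Q}}{\sqrt\mu}.
$$

They use $\bar B$ as a bound for both $x$ and $s$, which forces $\bar B^2\ge\mu$. Condition (8) below is the last inequality in the proof of [2, Theorem 4]. The threshold printed in that theorem differs from it, notably in having $C_\lambda$ in place of $C_2$.

**Proposition 4.** *Assume (A1)–(A4), setting (P), $\tau=0$, $0<\theta<1$ and $\bar B^2\ge\mu$. Let $d$ be the instance $P(\mathcal T)$ with $c$ replaced by $c-r$. Suppose that it has $n'$ variables and that $\rho(d)>0$. The warm start is successful if*

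$$
C_2\sqrt{W_1}\le\frac{\theta}{C(d)}\min\Big\{\frac{\|d\|}{2(2n'+1)},\ \frac{\mu}{8C(d)}\Big\}. \tag{8}
$$

*Proof.* Put $K=\chi\bar C(\bar C\bar d+nN\mu)$. Then $\kappa\le4K$, $NC_\lambda\ge4\|T\|K^2/(N\mu)$ and $L_Q\ge3KH$. Step 2 gives $\|\Delta\hat\lambda\|\le\|\Delta\hat z\|/\sigma\le2\kappa$, so $\|r\|\le2\|T\|\kappa$. Multiplying this bound by (6), we obtain

$$
\|r\|^2\le\frac{128\|T\|^2K^3H}{N\mu}W_1\le16\|T\|NC_\lambda L_QW_1\le C_2^2W_1 .
$$

The last inequality uses $(a+b)^2\ge4ab$ and $\bar B^2\ge\mu$.

The concatenated point is feasible for $d$, with gap $n'\mu$. Lemma 2 gives $\|x\|\le C(d)^2+C(d)n'\mu/\|d\|$. By (8), the right-hand side of (7) is then at most $\theta/8+\theta/4$, and Step 4 concludes as before. □

## 5 A counterexample for uniform weights

The threshold on $W_1$ in [2, Theorem 4] is a positive number determined by $\theta$, $\mu$, $W$, $T$, $\bar C$, $\bar d$ and the dimensions. No threshold of this kind is valid for uniform weights, even if it may also depend on $H$, $\bar B$ and $\bar\pi$.

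Take $N=100$, $\mu=3$ and $0<\varepsilon\le1$. Let the scenarios $\xi_i=16+\varepsilon(i-1)/100$ be equiprobable, and consider

$$
\min\ \tfrac34x+\tfrac1{100}\sum_i(y_i^++y_i^-)\quad\text{s.t.}\quad x+y_i^+-y_i^-=\xi_i,\quad x,y_i^\pm\ge0 .
$$

Let $\mathcal T^R$ consist of $\xi_1=16$ alone, so that $W_1\le\varepsilon$.

The assumptions hold with constants independent of $\varepsilon$. A perturbation of size less than $1$ preserves the signs in $W=(1,-1)$ and $q=(1,1)^\top$, so every recourse instance has $\rho\ge1$. The exact centre of any tree on these scenarios has $x<17$: otherwise all $\lambda_i\le0$, so $s\ge3/4$ and $xs>\mu$. We may thus take $H=1$, $\bar\pi=1/100$, $\bar B=17$ and $\bar d=\bar C=18$.

**Proposition 5.** *For this problem, Algorithm 1 with uniform weights and $\tau=0$ is unsuccessful for every $\varepsilon\in(0,1]$ and every $\theta\in(0,1)$.*

*Proof.* The exact centre of the reduced problem is

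$$
x=12,\quad s=\tfrac14,\quad (y^+,y^-)=(6,2),\quad \lambda=\tfrac12,\quad (z^+,z^-)=(\tfrac12,\tfrac32).
$$

In subproblem $i$ we have $y_i^\pm z_i^\pm=3$ and $z_i^++z_i^-=2/100$, so the harmonic mean of $y_i^+$ and $y_i^-$ is $300$. Their difference lies in $[4,5]$, so $295\le y_i^\pm\le305$.

The WLS step leaves this primal point unchanged. Suppose that some dual feasible $(\lambda,s,z)$ places it in $\mathcal N_2(\theta)$, and let $a$ be the mean of the $201$ complementarity products. Then $xs<2a$. Also $\sum_i(z_i^++z_i^-)=2$, so $201a\le2a+610$, which gives $a<3.1$.

On the other hand, the Cauchy–Schwarz inequality gives $\sum_iy_i^-z_i^-\le100a+10\theta a\le110a$. The dual constraints give $s=\frac74-\sum_iz_i^-$. Therefore

$$
2a>xs\ge21-\frac{12\cdot110}{295}\,a\ge21-4.5a .
$$

This yields $a>3.2$, a contradiction. □

Letting $\varepsilon\to0$ refutes the printed threshold. The same proof works for $\varepsilon=0$, so the scenarios must also be distinct in [2, Theorem 7].

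The gap lies in [2, Lemma 2]. There the expected barrier recourse costs of the two trees are treated as integrals of a single Lipschitz function of $\xi$. However, the effective barrier parameter is $\mu/\pi_i$ in one tree and $\mu/\pi_j^R$ in the other. Setting (P) makes these parameters equal.

## 6 Conclusions and future research

For two-stage problems with random right-hand side satisfying (A1)–(A4), the success of the decomposition-based warm start follows from the residual identity (5) and the comparison (4). Neither the centre of the complete problem nor any derivative is needed. With uniform weights, the admissible Wasserstein distance depends on the separation of the scenarios. With proportional weights it does not.

We have not tested proportional weights numerically. It would be useful to know whether they also improve the warm start in practice.
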